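\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.}\ }

\title{The Rigidity of Scheduling Without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fractional scheduling on $n$ selfish unrelated machines with positive execution times, when payments are forbidden and machines are bound by their declarations [Koutsoupias 2014]. Giannakopoulos, Koutsoupias and Kyropoulou showed that minimizing the makespan is truthful in this model. We prove a converse, for any number of machines. When the tasks form a continuum with piecewise constant execution times, minimizing the makespan is the \emph{only} way to be truthful, Pareto efficient and symmetric. With finitely many tasks, these three properties force an optimal makespan whenever the LP relaxation has an integral optimum. On all other instances they force it up to an additive error of a constant number of longest tasks; the constant is very large and depends on $n$ and on the spread of the execution times, but not on the number of tasks.

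For the continuum we then drop symmetry and obtain an analogue of Roberts' theorem: the efficient mechanisms that no machine and no pair of machines can manipulate are exactly the minimizers of a generalized makespan, defined by a monotone path. If no coalition can manipulate, efficiency already follows from a finite approximation ratio, and the scale-invariant mechanisms with these two properties are exactly the weighted makespan minimizers.
\end{abstract}

\section{Introduction}
We ask which mechanisms exist for scheduling selfish unrelated machines without payments. In the model of Koutsoupias~\cite{K14}, every machine privately knows how long she needs for each task and wants to work as little as possible. She is \emph{bound by her declarations}: work assigned to her takes the larger of her true and her declared time. Giannakopoulos, Koutsoupias and Kyropoulou~\cite{GKK} discovered that, if tasks can be split, it is truthful simply to compute a schedule of minimum makespan for the declared times. They call this the \emph{LP mechanism}. One might expect it to be the first of many, with other mechanisms serving other objectives or other notions of fairness. We show that a designer who wants truthfulness, Pareto efficiency and equal treatment of the machines has essentially no other choice, even if the makespan is of no interest to the designer.

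Characterizations tell us what a model of incentives can and cannot do. The standard example is the theorem of Roberts~\cite{Roberts}: with payments and unrestricted valuations, every deterministic truthful mechanism with a finite range of at least three outcomes optimizes a weighted \emph{sum} of the valuations, up to additive constants. For the scheduling problem of Nisan and Ronen~\cite{NR01}, characterizations have been obtained for two machines under further assumptions~\cite{DS08,CKV08}. The optimal approximation ratios with payments, $n$ for deterministic mechanisms~\cite{CKK23} and $(n+1)/2$ for fractional ones~\cite{ACKKS26}, were eventually determined without a characterization for $n$ machines.

Without payments, additive preferences mostly lead to impossibility. When divisible goods are shared, truthfulness and efficiency force a dictatorship for two agents~\cite{Schummer}, and they are incompatible with equal treatment for any number of agents~\cite{CT23}. Attractive rules have been characterized on other domains. These include the uniform rule for single-peaked preferences~\cite{Sprumont,Ching} (see~\cite{Chen26} for a recent extension) and the generalized egalitarian rules for Leontief preferences~\cite{LX13}.

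Binding declarations make positive results possible for additive costs. For one task, Koutsoupias~\cite{K14} described truthfulness by two monotonicity conditions and showed that the best ratio for the expected makespan is $(n+1)/2$. For many tasks, the LP mechanism is optimal for the fractional makespan and is an $n$-approximation when its fractions are used as probabilities~\cite{GKK}. It works by giving all machines the same load, as does the equal-cost mechanism of Fotakis and Tzamos~\cite{FT13} for facility location. Binding declarations have also been combined with payments, under the name of monitoring; see e.g.~\cite{FKV21}. We know of no earlier description of the efficient truthful mechanisms in the model of~\cite{K14} for more than one task.

\paragraph{Our Results}
We treat fractional mechanisms, positive execution times and any number $n\ge2$ of machines. A mechanism is \emph{symmetric} if machines with equal declarations get equal loads; this is weaker than anonymity. Besides the usual model with $m$ tasks we use a \emph{continuum model}, in which the work is an interval and execution times are step functions, as in cake cutting.

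In Section~\ref{sec:sym} we show that a mechanism for the continuum is truthful, efficient and symmetric if and only if it minimizes the makespan (Theorem~\ref{th:unique}). This follows from a statement about $m$ tasks (Theorem~\ref{th:finite}). There, such a mechanism is exactly optimal whenever the LP has an integral optimum. On every instance, each load is within $O(t_{\max})$ of the optimal makespan, where $t_{\max}$ is the largest execution time. The hidden constant is very large, but depends only on $n$ and $t_{\max}/t_{\min}$. Consequently, for sufficiently many tasks, no truthful efficient mechanism is envy-free, and no symmetric one approximates the total load within $n-\eps$.

In Section~\ref{sec:group} we drop symmetry in the continuum model. The efficient mechanisms that resist coalitions of size at most two are exactly the \emph{path mechanisms}, which minimize $\max_i\phi_i(\text{load of }i)$ for functions $\phi_i$ given by a monotone path (Theorem~\ref{th:path}). For two machines ordinary truthfulness is enough. If a mechanism resists all coalitions and has a finite approximation ratio, we need not assume efficiency; if it is also scale-invariant, it minimizes a weighted makespan (Theorem~\ref{th:roberts}). Weighted maxima thus play the part that weighted sums play in Roberts' theorem. Monotone paths themselves come from axiomatic bargaining~\cite{Kalai,TM80}, where the outcome is \emph{assumed} to depend only on the set of attainable utility vectors. Here this is a consequence of incentives.

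The main obstacle in Section~\ref{sec:sym} is that a machine may change the loads of the others without changing her own. It is common to exclude this by assuming non-bossiness~\cite{SS81}. In that section we assume neither non-bossiness nor continuity. We move the machines one at a time to a common type, as in~\cite{Ching}, and we vary only a machine's times on tasks that a reference schedule gives to others, in the spirit of the ``lost bids'' of~\cite{BMSY}. The new ingredients are a family of types, built from dual prices, on which a machine cannot act as a middleman, and an induction that equalizes the dual weights one machine at a time.

\section{Model and Notation}\label{sec:model}
There are machines $N=\{1,\dots,n\}$ and $m$ tasks. An \emph{instance} is a matrix $t\in\R_{>0}^{n\times m}$ of execution times, and its row $t_i$ is the \emph{type} of machine $i$. The \emph{spread} of $t$ is the ratio $t_{\max}/t_{\min}$ of its largest and smallest entries. An \emph{allocation} is a nonnegative $n\times m$ matrix $x$ whose columns sum to $1$. It gives machine $i$ the \emph{load} $x_i\cdot t_i$. We identify integral allocations with partitions $A=(A_1,\dots,A_n)$ of the tasks, where parts may be empty. The \emph{makespan} is the largest load, and $\mu(t)$ is its minimum over all allocations, that is, the value of the LP relaxation. Approximation ratios are measured against $\mu(t)$.\footnote{Reading $x_{ij}$ as a probability, our results also apply to the expected loads of randomized mechanisms that are truthful in expectation and efficient ex ante. The makespan in our sense is then the largest expected load, not the expected largest load.}

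A \emph{mechanism} maps declarations $\hat t$ to an allocation $x(\hat t)$. The \emph{cost} of machine $i$ with true type $t_i$ is
\[
\sum_{j}x_{ij}(\hat t)\max\{\hat t_{ij},t_{ij}\}.
\]
We write $C_i(t)=x_i(t)\cdot t_i$ for her load under honest declarations and $C(t)$ for the vector of these loads. A set $S\subseteq N$ can \emph{manipulate} if, at some $t$, its members have declarations which, with all other machines honest, give every $i\in S$ a cost of at most $C_i(t)$ and some $i\in S$ strictly less. A mechanism is \emph{truthful} if no single machine can manipulate, \emph{pair-truthful} if no set of size at most two can, and \emph{group-truthful} if no set can.

Inequalities between vectors are coordinatewise. A load vector is \emph{efficient} at $t$ if it is attainable and no other attainable load vector is below it. An allocation is efficient if its load vector is, and a mechanism is efficient if all its outputs are. A mechanism is \emph{symmetric} if $t_i=t_k$ implies $C_i(t)=C_k(t)$.

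We need two standard facts. The first extends the conditions of~\cite{K14} to many tasks.

\begin{fact}\label{f:mono}
In a truthful mechanism, any types $b\le b'$ of machine $i$ satisfy
\[
C_i(b,t_{-i})\le C_i(b',t_{-i})\le x_i(b,t_{-i})\cdot b'.
\]
The first inequality says that type $b$ does not gain by declaring $b'$, and the second says the reverse.
\end{fact}

\begin{fact}\label{f:support}
Say that weights $\lambda\in\R^n_{>0}$ \emph{support} $x$ at $t$ if $x_{ij}>0$ only when $i$ minimizes $\lambda_kt_{kj}$ over $k$. An allocation is efficient if and only if some weights support it. Indeed, $\lambda$ supports $x$ exactly when $x$ minimizes the $\lambda$-weighted total load, and this implies efficiency. Conversely, an efficient $x$ minimizes the total load subject to no load increasing. If $\pi_i\ge0$ are optimal dual multipliers of these $n$ constraints, then the weights $1+\pi_i$ support $x$.
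\end{fact}

\paragraph{The Continuum Model}
Here the set of tasks is $[0,1)$. A \emph{piece} is a finite union of intervals of the form $[a,b)$, and a type is a positive step function with finitely many such intervals as its steps. An allocation consists of measurable functions $x_i\ge0$ that sum to $1$. All definitions carry over, with integrals in place of sums.

Fix a division of $[0,1)$ into $m$ intervals and allow only types that are constant on each. A mechanism for the continuum then induces one for $m$ tasks: $t_{ij}$ is the integral of $t_i$ over the $j$-th interval, and $x_{ij}$ is the average of $x_i$ there. Costs and attainable load vectors are unchanged, so all the properties above are inherited, and both facts hold in the continuum too. What distinguishes the continuum is that every attainable load vector is attained by a \emph{partition} into pieces, obtained by cutting each interval in the required proportions.

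\paragraph{Path Mechanisms}
A \emph{path} is a map $\gamma:[0,\infty)\to\R^n_{\ge0}$ with nondecreasing coordinates and $\sum_i\gamma_i(\theta)=\theta$. It is automatically continuous. A \emph{path mechanism} for $\gamma$ finds the least $\theta$ for which some allocation has declared loads at most $\gamma(\theta)$, and outputs any such allocation. The least $\theta$ exists because the attainable load vectors form a compact set and, for large $\theta$, one machine can take all the work. Equivalently, the mechanism minimizes
\[
\max_i\phi_i(x_i\cdot t_i),\qquad\text{where}\quad \phi_i(c)=\inf\{\theta:\gamma_i(\theta)\ge c\}.
\]
The diagonal path gives the LP mechanism. A ray in a direction $w>0$ gives the minimizer of the \emph{weighted makespan} $\max_i(x_i\cdot t_i)/w_i$. The next claim holds in both models and extends the truthfulness theorem of~\cite{GKK}.

\begin{claim}\label{c:path}
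At every instance, exactly one point of a path is an efficient load vector, and it is the load vector of the path mechanism. Every path mechanism is group-truthful.
\end{claim}
\begin{proof}
Let $\theta>0$ be the least value at $t$. Suppose an allocation has loads at most $\gamma(\theta)$, with strict inequality for machine $i$. Move a small fraction of everybody's work to $i$. Now every machine $k$ with $\gamma_k(\theta)>0$ has load strictly below $\gamma_k(\theta)$, and the others have no work. So $\theta$ could be decreased, a contradiction. Hence the loads equal $\gamma(\theta)$ and are efficient. Two points of a path are comparable, so no second one is efficient.

Suppose $S$ manipulates at $t$, and let $\theta'$ be the value computed from the false declarations. A member $i$ who gains strictly has $\gamma_i(\theta')<\gamma_i(\theta)$, since her cost is at least her declared load. Thus $\theta'<\theta$, and every honest machine $k$ has load $\gamma_k(\theta')\le\gamma_k(\theta)$. The true load of a member of $S$ is at most her cost. The new allocation therefore contradicts the efficiency of $\gamma(\theta)$ at $t$.
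\end{proof}

In particular, every allocation of minimum makespan is efficient and gives all machines load $\mu(t)$.

\section{Symmetric Mechanisms}\label{sec:sym}
Our first theorem concerns finitely many tasks. For $H\ge1$ put
\[
K=K(n,H)=\bigl(3n^2H^{n+4}\bigr)^{(n+1)^3}.
\]

\begin{theorem}\label{th:finite}
Consider a truthful, efficient and symmetric mechanism for $n$ machines and $m$ tasks, and an instance $t$ of spread at most $H$.
\begin{enumerate}
\item[(a)] If an efficient partition has loads $L_1,\dots,L_n$ that differ by at most $\delta$, then $|C_i(t)-L_i|\le K\delta$ for all $i$. In particular, if the LP has an integral optimum, then $C_i(t)=\mu(t)$ for all $i$.
\item[(b)] In all cases, $|C_i(t)-\mu(t)|\le 3nK\,t_{\max}$ for all $i$.
\end{enumerate}
\end{theorem}

Some error term is unavoidable in (b): with one task every allocation is efficient, so splitting it equally satisfies all three hypotheses. We begin with a special case, which is not needed later but shows the idea.

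\subsection{Warm Up: Two Machines}
Let $n=2$ and suppose that a partition $A$ gives both machines load $\mu=\mu(t)$. Let $s_j$ be the time of task $j$ on its machine in $A$. Call an instance $u$ \emph{separated} if $u_i$ agrees with $s$ on $A_i$ for both $i$, and $u_{1j}/u_{2j}<u_{1j'}/u_{2j'}$ for all $j\in A_1$ and $j'\in A_2$. At such an instance an efficient allocation cannot move work in both directions relative to $A$. So the share of machine $i$ either lies within $A_i$ or includes all of $A_i$. Assuming that $t$ is separated, we show that the output at $t$ is $A$.

Let $\tau(r)$ be $s$ multiplied by $r$ on $A_2$, and write the load of machine $1$ at $(\tau(r),s)$ as $\mu+g(r)$. Symmetry gives $g(1)=0$. By Fact~\ref{f:mono}, $g(r)\ge0$ for $r\ge1$, and $g(r)\to0$ as $r\downarrow1$. For $r>1$ the instance is separated, so machine $1$ gets all of $A_1$, and Fact~\ref{f:mono} gives $g(R)\le(R/r)g(r)$ for $R\ge r$. Hence $g(R)=0$, and the output at $(\tau(R),s)$ is $A$ for every $R>1$.

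Next, let two separated instances differ only in the type of machine $i$, and let the output at the first be $A$. At the second, her load is at most $\mu$, because she can declare the first type. So her share lies within $A_i$. It is all of $A_i$, or else the first type would declare the second. Now choose $R>1$ with $\tau(R)\ge t_1$, and pass from $(\tau(R),s)$ to $(\tau(R),t_2)$ and then to $t$.

Two things fail with more machines. Fixing the share of one machine no longer fixes the others. Also, a machine can be a \emph{middleman}, who takes work from a second machine and passes some of her own to a third.

\subsection{The General Case}\label{sec:general}
Fix a partition $A$ and a vector $s\in\R^m_{>0}$. We call $A_i$ the \emph{home} of machine $i$ and put $L_i=\sum_{j\in A_i}s_j$. The \emph{surplus} of $i$ at an instance $u$ is
\[
g_i(u)=C_i(u)-L_i .
\]
Given weights $\lambda\in[1,H]^n$, define \emph{prices} by $p_j=\lambda_is_j$ for $j\in A_i$, and let
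\[
\D(\lambda)=\{u:\ u_i=s\text{ on }A_i\text{ and }u_i\ge p/\lambda_i,\text{ for all }i\}.
\]
These are the instances that agree with $s$ on the homes and at which $\lambda$ supports $A$. For $r\ge1$ define the type $\tau_i(r)$, which also depends on $\lambda$, by
\[
\tau_{ij}(r)=\begin{cases}s_j,& j\in A_i,\\ r\,p_j/\lambda_i,& j\notin A_i.\end{cases}
\]
Thus $\tau_i(1)=p/\lambda_i$. Machine $i$ is \emph{regular} at $u\in\D(\lambda)$ if $u_i=\tau_i(r)$ for some $r\ge1$, and \emph{irregular} otherwise.

The next two claims hold for every truthful efficient mechanism, symmetric or not. The first says that a regular machine cannot be a middleman, as long as the irregular machines are not overloaded.

\begin{claim}\label{c:middle}
Let $u\in\D(\lambda)$ and $e\ge0$, and suppose that every irregular machine has surplus at most $e$ at $u$. If $u_i=\tau_i(r)$ with $r>1$, then
\[
z:=\sum_{j\notin A_i}x_{ij}(u)\,\frac{p_j}{\lambda_i}\ \le\ \max\{g_i(u),0\}+nHe .
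\]
\end{claim}
\begin{proof}
Write $x=x(u)$ and assume $z>0$. For each regular machine $k$ fix $r_k$ with $u_k=\tau_k(r_k)$, taking $r_i=r$. Write $u_{kj}=a_{kj}p_j/\lambda_k$. Then $a_{kj}\ge1$, with equality for $j\in A_k$, and a regular $k$ has $a_{kj}=r_k$ outside her home. Let the weights $\nu$ support $x$ at $u$, and put $q_k=\nu_k/\lambda_k$. Only machines that minimize $q_ka_{kj}$ receive a part of task $j$.

Machine $i$ receives part of some task $j\notin A_i$. Therefore
\begin{equation}\label{eq:reg}
q_i<q_ir\le q_ka_{kj}\le q_kr_k\qquad\text{for every regular }k.
\end{equation}
Let $Q=\{k:q_k\le q_i\}$, and let $A_Q$ be the union of the homes of $Q$. If machine $k$ receives part of a task $j\in A_h$ with $h\in Q$, then $q_ka_{kj}\le q_h\le q_i$. So $k\in Q$. If $k$ is regular, \eqref{eq:reg} also shows that $j$ lies in her own home.

We now count the prices of the tasks in $A_Q$:
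\[
\sum_{k\in Q}\lambda_kL_k=\sum_{j\in A_Q}p_j=\sum_{k\in Q}\ \sum_{j\in A_Q}x_{kj}p_j .
\]
For a regular $k$ the inner sum involves only $A_k$, so it is at most $\lambda_kL_k$. For an irregular $k$ it is at most $\lambda_kC_k(u)\le\lambda_kL_k+He$. Applying these bounds to all $k\ne i$ leaves
\[
\sum_{j\in A_i}x_{ij}p_j\ge\lambda_iL_i-nHe .
\]
So the load of $i$ on her home is at least $L_i-nHe$. Her load outside it is $rz\ge z$. Hence $g_i(u)\ge z-nHe$.
\end{proof}

\begin{claim}\label{c:slide}
Let $u\in\D(\lambda)$, $i\in N$, $R\ge1$ and $e\ge0$, and put $g(r)=g_i(\tau_i(r),u_{-i})$. Suppose that, for all $r\in[1,R]$, every irregular machine has surplus at most $e$ at $(\tau_i(r),u_{-i})$. If $|g(r)|\le e$ for some $r\in[1,R]$, then $|g(r)|\le2nHRe$ for all $r\in[1,R]$.
\end{claim}
\begin{proof}
Assume $R>1$. By Fact~\ref{f:mono}, $g$ is nondecreasing, so $g(1)\le e$. Since $\tau_i(r)\le r\,\tau_i(1)$, the same fact shows that $g(r)\to g(1)$ as $r\downarrow1$. For $1<r\le R$, let $z(r)$ be the quantity of Claim~\ref{c:middle} at $(\tau_i(r),u_{-i})$. Fact~\ref{f:mono} and that claim give
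\[
g(R)-g(r)\le(R-r)z(r)\le R\bigl(\max\{g(r),0\}+nHe\bigr).
\]
Letting $r\downarrow1$ yields $g(R)-g(1)\le R(1+nH)e$. So on $[1,R]$ we have $|g|\le e+R(1+nH)e\le2nHRe$.
\end{proof}

We can now set up the induction. Put $R(\lambda)=H^{n+2}/\prod_i\lambda_i$, so that $H^2\le R(\lambda)\le H^{n+2}$. A pair $(\lambda,u)$ is \emph{admissible} if $\lambda\in[1,H]^n$ and
\[
\tau_i(1)\le u_i\le\tau_i(R(\lambda))\qquad\text{for all }i.
\]
In particular $u\in\D(\lambda)$. Let $a$ be the number of machines with $\lambda_i>1$, let $b$ be the number of irregular machines, and let $d$ be the number of machines with $u_i\ne\tau_i(1)$. The \emph{rank} of the pair is $(n+1)^2a+(n+1)b+d$. It is less than $(n+1)^3$, and it orders the triples $(a,b,d)$ lexicographically.

\begin{claim}\label{c:induction}
Let the mechanism be truthful, efficient and symmetric, and let $L_1,\dots,L_n$ differ by at most $\delta$. Put $F=3n^2H^{n+4}$. If $(\lambda,u)$ is admissible and has rank $h$, then $|g_i(u)|\le F^{h+1}\delta$ for all $i$.
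\end{claim}
\begin{proof}
We use induction on $h$. Put $e=F^h\delta\ge\delta$, so that all surpluses at admissible pairs of smaller rank are at most $e$ in absolute value. (For $h=0$ there are no such pairs.) Write $R=R(\lambda)$ and $e'=2nHRe\ge e$. Every machine falls in one of four classes.

\emph{Irregular machines.} Let $(\lambda,v)$ be any admissible pair with the same irregular machines as $(\lambda,u)$, and let $k$ be one of them. Replacing $v_k$ by $\tau_k(1)$ or by $\tau_k(R)$ decreases $b$, so it gives a pair of rank less than $h$. The type $v_k$ lies between these two types, and Fact~\ref{f:mono} gives $|g_k(v)|\le e$.

This applies to $v=u$. It also applies to $v=(\tau_i(r),u_{-i})$ for every regular $i$ and every $r\in[1,R]$. So the first hypothesis of Claim~\ref{c:slide} holds for every regular $i$.

\emph{Regular machines with $\lambda_i>1$.} Let $v=(\tau_i(R),u_{-i})$, and let $\lambda'$ be $\lambda$ with $\lambda_i$ replaced by $1$. The new prices $p'$ equal $p/\lambda_i$ on $A_i$ and $p$ elsewhere, and $R(\lambda')=\lambda_iR$. We check that $(\lambda',v)$ is admissible. A machine $k\ne i$ satisfies, outside her home,
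\[
p'/\lambda_k\le p/\lambda_k\le v_k\le Rp/\lambda_k\le R(\lambda')\,p'/\lambda_k .
\]
Machine $i$ has $v_i=(R/\lambda_i)p'$ outside her home, and $1\le R/\lambda_i\le R(\lambda')$. So the pair is admissible. It has a smaller value of $a$, and hence $|g_i(v)|\le e$. Claim~\ref{c:slide}, applied with the original weights $\lambda$, gives $|g_i(u)|\le e'$.

\emph{Regular machines with $\lambda_i=1$ and $u_i\ne p$.} Replacing $u_i$ by $\tau_i(1)=p$ keeps $a$ and $b$ and decreases $d$. So $|g_i(\tau_i(1),u_{-i})|\le e$, and Claim~\ref{c:slide} again gives $|g_i(u)|\le e'$.

\emph{The remaining machines.} Let $G$ be the set of machines with $\lambda_i=1$ and $u_i=p$, and assume it is nonempty. We have shown that $|g_k(u)|\le e'$ for $k\notin G$. By symmetry the members of $G$ have equal loads, so their surpluses differ by at most $\delta$.

Since $\sum_k\lambda_kC_k(u)\ge\sum_jp_j=\sum_k\lambda_kL_k$, we have $\sum_{i\in G}g_i(u)\ge-nHe'$. So some member of $G$ has surplus at least $-nHe'$.

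Some member of $G$ also has surplus at most $nHe'$. Suppose not, and fix $i\in G$. Starting from $A$, let each $k\notin G$ hand to $i$ just enough of her home to bring her own load down to $\min\{L_k,C_k(u)\}$. She sheds a load of at most $e'$. As $u_i=\lambda_ku_k$ on $A_k$, this adds at most $He'$ to the load of $i$. In the resulting allocation no machine has a larger load than under the mechanism, and all members of $G$ have smaller loads. This contradicts efficiency.

Hence every $i\in G$ has $|g_i(u)|\le nHe'+\delta$. In all four classes the bound is at most $nHe'+e\le(2n^2H^{n+4}+1)e\le Fe$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
(a) Let $A$ be the partition and put $s_j=t_{ij}$ for $j\in A_i$. Take weights $\lambda$ that support $A$ at $t$, scaled so that the smallest is $1$. Then $\min_i\lambda_it_{ij}\le Ht_{kj}$ for all $k$ and $j$. So a machine with $\lambda_k>H$ has an empty home, and her weight can be lowered to $H$ without losing the support property. We may thus assume $\lambda\in[1,H]^n$. We have $t\in\D(\lambda)$ and $t_{ij}\le Hs_j\le H^2p_j/\lambda_i$, so $(\lambda,t)$ is admissible. Claim~\ref{c:induction} gives the bound. An integral optimum of the LP is an efficient partition with $\delta=0$.

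(b) The allocations with all loads equal to $\mu(t)$ form a polytope, defined by nonnegativity and $m+n$ equations. A vertex has at most $m+n$ positive entries, so it splits at most $n$ tasks. Give each split task entirely to one of the machines that share it. The resulting partition is efficient by Fact~\ref{f:support}, and its loads are within $nt_{\max}$ of $\mu(t)$. Apply (a) with $\delta=2nt_{\max}$.
\end{proof}

\subsection{Uniqueness of the LP Mechanism}
In the continuum the error term disappears.

\begin{theorem}\label{th:unique}
In the continuum model, for any number of machines, a mechanism is truthful, efficient and symmetric if and only if it always outputs an allocation of minimum makespan.
\end{theorem}
\begin{proof}
A makespan minimizer has the three properties by Claim~\ref{c:path}. Conversely, given $t$, take a partition into pieces with makespan $\mu(t)$. Divide $[0,1)$ into finitely many intervals, each contained in one piece and in one step of every $t_i$. The induced instance has an integral LP optimum, so Theorem~\ref{th:finite}(a) gives $C_i(t)=\mu(t)$ for all $i$.
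\end{proof}

The same proof applies to any family of mechanisms, one for each $m$, whose loads do not change when a task is replaced by two proportional parts.

\paragraph{Other Objectives}
Theorem~\ref{th:finite} transfers the weaknesses of the LP mechanism to all its efficient symmetric competitors. Recall that an allocation is \emph{envy-free} if $x_i\cdot t_i\le x_k\cdot t_i$ for all $i$ and $k$.

\begin{corollary}\label{cor:other}
Fix $n\ge2$ and $\eps>0$, and let $m$ be sufficiently large. Then no mechanism for $m$ tasks is truthful, efficient and envy-free. Moreover, every truthful, efficient and symmetric mechanism for $m$ tasks has approximation ratio at least $n-\eps$ for the total load.
\end{corollary}
\begin{proof}
Let every task take time $1$ on machine $1$ and time $H>1$ on the others. Then $\mu(t)=mH/(H+n-1)$, and the minimum total load is $m$. By Theorem~\ref{th:finite}(b), a truthful, efficient and symmetric mechanism has loads $\mu(t)+O(1)$ as $m\to\infty$. Choosing $H$ large gives the second statement. An envy-free mechanism is symmetric, and on this instance it gives each machine $m/n$ tasks in total. For $H=2$ two of its loads differ by $m/n$, which is impossible for large $m$.
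\end{proof}

Without efficiency, the ratio $(n+1)/2$ is achievable for the total load~\cite{K14}. So insisting on Pareto efficiency makes the best ratio of symmetric mechanisms almost twice as bad.\footnote{The corollary includes the LP mechanism. The remark in~\cite{GKK} that the algorithms there are optimal for the social welfare should therefore not be read as covering it.}

\section{Group-Truthful Mechanisms}\label{sec:group}
We now drop symmetry. Throughout this section we work in the continuum model.

\subsection{Efficient Mechanisms}

\begin{theorem}\label{th:path}
In the continuum model, for any number of machines, the following properties of a mechanism are equivalent:
\begin{enumerate}
\item[(i)] it is a path mechanism;
\item[(ii)] it is efficient and group-truthful;
\item[(iii)] it is efficient and pair-truthful.
\end{enumerate}
For two machines they are also equivalent to being efficient and truthful.
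\end{theorem}

Claim~\ref{c:path} shows that (i) implies (ii), and (ii) trivially implies (iii). The set of all machines can never manipulate an efficient mechanism, which gives the last sentence. It remains to derive (i) from (iii). We fix an efficient pair-truthful mechanism and proceed through three claims.

\begin{claim}\label{c:transfer}
Let the instances $u$ and $v$ differ only in the type of machine $i$, with $u_i\le v_i$ and $C_i(u)=C_i(v)$. Let $c$ be an efficient load vector at both. Then $C(u)=c$ if and only if $C(v)=c$.
\end{claim}
\begin{proof}
At $u$, machine $i$ can declare $v_i$ without changing her cost. If this lowered the load of a machine $k$, then $\{i,k\}$ could manipulate. So $C(u)\le C(v)$. If $C(u)=c$, equality holds because $C(v)$ is efficient at $v$ and $c$ is attainable there. If $C(v)=c$, equality holds because $c$ is efficient at $u$.
\end{proof}

We use the notation of Section~\ref{sec:general} for a partition $A$ into pieces and a positive step function $s$. Scaling $\lambda$ changes neither $\D(\lambda)$ nor the types $\tau_i(r)$, so we may allow arbitrary positive weights. We call $(p/\lambda_1,\dots,p/\lambda_n)$ the \emph{related instance} of $\D(\lambda)$. For equal weights it is $(s,\dots,s)$.

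\begin{claim}\label{c:spread}
Let $c_i=\int_{A_i}s$. Suppose that the mechanism has loads $c$ at the related instance of $\D(\lambda)$, for some $\lambda$. Then it has loads $c$ at every instance $v$ such that $v_i=s$ on $A_i$ for all $i$ and $A$ is efficient at $v$.
\end{claim}
\begin{proof}
By Fact~\ref{f:support}, $v\in\D(\lambda')$ for some $\lambda'$. Divide $[0,1)$ into finitely many intervals that refine $A$ and the steps of $s$ and $v$, and consider the induced mechanism. Scale $\lambda$ and $\lambda'$ into $[1,H]^n$ for some $H$. Call an instance \emph{good} if the mechanism has loads $c$ there. We first prove, for any weights $\lambda$:
\begin{quote}
$(*)$ If some instance of $\D(\lambda)$ with no irregular machine is good, then all of $\D(\lambda)$ is good.
\end{quote}
Start from a good instance with no irregular machine, and change the parameter $r$ of one machine. By Claim~\ref{c:slide} with $e=0$, her load stays the same. By Claim~\ref{c:transfer}, the new instance is good. So all instances with no irregular machine are good. Now use induction on the number of irregular machines. If $k$ is irregular at $u$, then $\tau_k(1)\le u_k\le\tau_k(R)$ for large $R$, and both replacements give good instances. Fact~\ref{f:mono} gives $C_k(u)=c_k$, and Claim~\ref{c:transfer} shows that $u$ is good. This proves $(*)$.

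By $(*)$, all of $\D(\lambda)$ is good. Take the instance of $\D(\lambda')$ in which every machine is regular with the same parameter $r$. For large $r$ it also belongs to $\D(\lambda)$, so it is good. Applying $(*)$ to $\lambda'$ shows that $v$ is good.
\end{proof}

\begin{claim}\label{c:identical}
The load vector $C(s,\dots,s)$ depends only on $\int_0^1s$.
\end{claim}

The proof is in Appendix~\ref{app:identical}. It uses Claim~\ref{c:spread} to pass from identical machines to machines of different speeds and back, along two different partitions with the same loads. Such round trips deform $s$, and finitely many of them turn it into any other step function with the same integral.

\begin{proof}[Proof of Theorem~\ref{th:path}]
For $\theta>0$, let $\gamma(\theta)$ be the load vector at the instances $(s,\dots,s)$ with $\int s=\theta$. Its coordinates sum to $\theta$. Put $\gamma(0)=0$. We show that
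\begin{equation}\label{eq:stable}
\text{if $\gamma(\theta)$ is an efficient load vector at $t$, then } C(t)=\gamma(\theta).
\end{equation}
Take a partition $A$ with loads $\gamma(\theta)$ at $t$, and let $s=t_i$ on $A_i$. Then $\int s=\theta$, so the mechanism has loads $\gamma(\theta)$ at $(s,\dots,s)$. Claim~\ref{c:spread} gives \eqref{eq:stable}.

Suppose that $\theta<\theta'$ but $\gamma(\theta)\not\le\gamma(\theta')$. The difference of the two vectors then has coordinates of both signs. So some positive weights $\lambda$ satisfy $\lambda\cdot\gamma(\theta)=\lambda\cdot\gamma(\theta')=:P$. Give machine $i$ the constant type $P/\lambda_i$. The attainable load vectors are now exactly the $c\ge0$ with $\lambda\cdot c=P$, and all of them are efficient. By \eqref{eq:stable} the loads equal both $\gamma(\theta)$ and $\gamma(\theta')$, which is impossible.

Hence $\gamma$ is a path. By Claim~\ref{c:path} and \eqref{eq:stable}, the mechanism is a path mechanism for $\gamma$.
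\end{proof}

\subsection{Mechanisms with a Finite Approximation Ratio}
In scheduling it is more usual to ask for a finite approximation ratio than for efficiency. For group-truthful mechanisms the former implies the latter. Call a mechanism \emph{scale-invariant} if $C(\kappa t)=\kappa C(t)$ for all $\kappa>0$, so that the unit of time does not matter.

\begin{theorem}\label{th:roberts}
In the continuum model, a mechanism is group-truthful and has a finite approximation ratio for the makespan if and only if it is a path mechanism with
\[
\sup_{\theta>0}\ \frac{\max_i\gamma_i(\theta)}{\min_i\gamma_i(\theta)}<\infty .
\]
This supremum is its approximation ratio. Among these mechanisms, the scale-invariant ones are exactly the weighted makespan minimizers, and the symmetric ones are exactly the makespan minimizers.
\end{theorem}
\begin{proof}
Consider a group-truthful mechanism with ratio $\rho<\infty$. All its loads are positive. Indeed, if $C_i(t)=0$, then machine $i$ can avoid all work by declaring $t_i$, so her load is also $0$ when her type is a small constant $\eps$. The makespan is then at least $t_{\min}/(n-1)$, while the optimum is at most $\eps$.

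Suppose that $C(t)$ is not efficient. Take an allocation that improves on it, and move a small fraction of everybody's work to a machine that improves strictly. Since $C(t)>0$, all machines now improve strictly. Let $A$ be a partition with these loads. Let every machine $i$ declare $\eps^2$ on $A_i$ and $\eps$ elsewhere, where $\eps<\min\{1,t_{\min}\}$. The declared optimum is at most $\eps^2$, so machine $i$ receives an amount of at most $\rho\eps$ outside $A_i$. Her cost is thus at most $\int_{A_i}t_i+\rho\eps\,t_{\max}$, which is less than $C_i(t)$ for small $\eps$. So $N$ can manipulate, a contradiction. The mechanism is therefore efficient, and by Theorem~\ref{th:path} it is a path mechanism.

It remains to compute the ratio of a path mechanism. If its loads at $t$ are $\gamma(\theta)$, efficiency gives $\mu(t)\ge\min_i\gamma_i(\theta)$. So the ratio is at most the supremum. Conversely, fix $\theta$ and positive weights $\lambda$ that sum to $1$, and put $P=\lambda\cdot\gamma(\theta)$. At the constant types $P/\lambda_i$ the loads are $\gamma(\theta)$ and the optimum is $P$. A suitable $\lambda$ brings $P$ arbitrarily close to $\min_i\gamma_i(\theta)$.

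Finally, $\gamma(\theta)$ is the load vector when all types equal the constant $\theta$. So scale invariance makes $\gamma$ a ray, and symmetry makes it the diagonal. The converse statements are immediate.
\end{proof}

With three machines, truthfulness alone is not enough in Theorems~\ref{th:path} and~\ref{th:roberts}; see Appendix~\ref{app:example}. The example there is not scale-invariant, and we do not know whether every truthful, efficient and scale-invariant mechanism with a finite ratio minimizes a weighted makespan. We also leave open the true size of the constant in Theorem~\ref{th:finite}.

\appendix

\section{Proof of Claim~\ref{c:identical}}\label{app:identical}
Let $s$ and $s'$ both have integral $\theta$, and put $c=C(s,\dots,s)$ and $c'=C(s',\dots,s')$. The coordinates of each vector sum to $\theta$.

Suppose first that $c$ has a single positive coordinate $i$ and $c'$ has a single positive coordinate $k$. Giving all the work to one machine is always efficient. So Claim~\ref{c:spread}, with $A_i=[0,1)$, shows that the loads are $c$ whenever machine $i$ has type $s$. Likewise, they are $c'$ whenever machine $k$ has type $s'$. If $i\ne k$, both conditions can hold at once, which is absurd. Hence $c=c'$.

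Otherwise, after renaming, $\eta:=\min\{c_1,c_2\}>0$. Call a positive step function $w$ \emph{good} if $C(w,\dots,w)=c$. We know that $s$ is good and must show that $s'$ is. The \emph{mass} of a piece $X$ is $w(X)=\int_Xw$. We describe three operations that preserve goodness. In each of them the pieces are nonempty and pairwise disjoint, and $w$ is multiplied by a constant on each piece and left unchanged elsewhere.

\paragraph{Swapping two masses}
If $w(X\cup Y)\le\eta$, then we may interchange the masses of $X$ and $Y$.

Choose a partition $A$ with $w(A_i)=c_i$ for all $i$, $X\subseteq A_1$ and $Y\subseteq A_2$. Choose weights with $\lambda_1w(X)=\lambda_2w(Y)$. Let $p=\lambda_iw$ on $A_i$, and let $u$ be the related instance, $u_i=p/\lambda_i$. Since $w$ is good, Claim~\ref{c:spread} gives $C(u)=c$.

Let $A'$ be obtained from $A$ by giving $X$ to machine $2$ and $Y$ to machine $1$. Let $w'=u_i$ on $A'_i$. Then $w'=(\lambda_1/\lambda_2)w$ on $X$, $w'=(\lambda_2/\lambda_1)w$ on $Y$, and $w'=w$ elsewhere. So $w'$ is $w$ with the two masses interchanged, and $w'(A'_i)=c_i$ for all $i$. The instance $u$ is also the related instance defined by $A'$, $w'$ and $\lambda$. A second application of Claim~\ref{c:spread} shows that $w'$ is good.

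\paragraph{Exchanging two ratios}
The \emph{ratio} of a pair of pieces $(I,J)$ is $w(I)/w(J)$, and its \emph{total} is $w(I\cup J)$. If the totals of $(I,J)$ and $(X,Y)$ add up to at most $\eta$, then we may exchange their ratios while keeping both totals.

First swap the masses of $I\cup J$ and $X\cup Y$. This exchanges the totals and keeps the ratios. Then swap the masses of $I$ and $X$, and those of $J$ and $Y$. This exchanges both the totals and the ratios.

\paragraph{Changing one ratio}
If $w(I\cup J)<\eta$, then we may give $(I,J)$ any ratio $\beta>0$ while keeping its total.\footnote{The cancellation used here is reminiscent of arguments about groups of piecewise linear bijections, such as Thompson's groups.}

Let $\alpha$ be the current ratio. Since $\eta<\theta$, there is room outside $I\cup J$ for an auxiliary pair $(I',J')$ of ratio $\alpha$ and an auxiliary pair $(X,Y)$ of ratio $\beta$, so small that the six pieces have mass at most $\eta$ together. Exchange the ratios of $(I\cup I',J\cup J')$ and $(X,Y)$. The masses of $(I,J)$ and of $(I',J')$ are proportional, so each of these two pairs keeps its total and gets ratio $\beta$. The pair $(X,Y)$ gets ratio $\alpha$. Now exchange the ratios of $(I',J')$ and $(X,Y)$. All four auxiliary pieces are back at their original masses. On each of them $w$ was only multiplied by constants, so it is restored there. The only net change is the required one on $I$ and $J$.

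\medskip
To finish, divide $[0,1)$ into finitely many intervals on each of which both $s$ and $s'$ are constant and have mass less than $\eta/2$. Start from $w=s$. While $w\ne s'$, some interval has more mass under $w$ than under $s'$, and some other interval has less. Use the third operation to move mass from the first to the second until one of them is correct. The mass of each interval stays between its masses under $s$ and $s'$, so the operation is always allowed. After finitely many steps $w=s'$. Hence $s'$ is good, that is, $c'=c$. \qed

\section{A Truthful Efficient Mechanism That Follows No Path}\label{app:example}
Let $n=3$ in the continuum model. Let the path $\gamma$ follow the diagonal to $(1,1,1)$, then go along straight segments through $(2,1,1)$, $(2,2,1)$ and $(2,2,2)$, and then follow the diagonal again. Let $\gamma'$ be the same, with $(1,2,1)$ in place of $(2,1,1)$. The two paths agree for $\theta\notin(3,5)$, and both have third coordinate $1$ on $[3,5]$. At any instance, either both path mechanisms stop at a value in $(3,5]$, or they stop at the same point. So they always give machine $3$ the same load.

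Now use $\gamma$ if machine $3$ declares a constant function, and $\gamma'$ otherwise. This mechanism is efficient and has approximation ratio at most $2$. Machines $1$ and $2$ cannot influence the choice of path, so neither can manipulate on her own. Whatever machine $3$ declares, her cost is at least her honest load under the path that her declaration selects, and that load is the same for both paths. So the mechanism is truthful.

At an instance $(s,s,s)$ with $\int s=4$, its loads are $(2,1,1)$ if $s$ is constant and $(1,2,1)$ otherwise. These vectors are incomparable, so they lie on no common path.

\end{document}
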